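# THE EXACT RANGE OF THE PROXIMAL PARAMETER IN WHICH FIXED POINTS OF EXTREMAL MAPPINGS CAN BE CALCULATED WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

Convex equilibrium problems are considered which satisfy Antipin's Lipschitz-type condition with constant $L$ and his growth inequality at a solution. It is shown that an approximate equilibrium can be found from a number of values of the uncontrolled proximal mapping that is independent of the dimension if and only if the proximal parameter satisfies $\alpha L\le1$. The number obtained is doubly exponential in a power of the inverse accuracy, and polynomial when $\alpha L\le 1/16$. For each $\alpha L>1$ there are (not necessarily monotone) problems with a strongly convex equilibrium and fixed constants which need exponentially many values in the dimension, although with feedback they are solved at a geometric rate independent of the dimension.

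## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subseteq\mathbb R^n$ be a non-empty convex closed set, and let $\Phi:\Omega\times\Omega\to\mathbb R$ be convex and lower semicontinuous in its first variable. We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\}.\tag{1.1}$$

Two assumptions are taken from Antipin [1]. The first is that, for all arguments in $\Omega$,

$$|[\Phi(w,v)-\Phi(w',v)]-[\Phi(w,v')-\Phi(w',v')]|\le L|w-w'|\,|v-v'|.\tag{1.2}$$

The second is that some solution $v^*$ satisfies

$$\Phi(w,w)-\Phi(v^*,w)\ge\gamma|w-v^*|^2\qquad\forall w\in\Omega,\tag{1.3}$$

where $\gamma\ge0$. The equilibrium is called strongly convex if $\gamma>0$ and degenerate if $\gamma=0$. In [1] this inequality is stated near the solution; here it is required on all of $\Omega$.

For a fixed parameter $\alpha>0$, and for $x\in\mathbb R^n$ and $z,v\in\Omega$, put

$$P(x,z)=\operatorname{argmin}\{\tfrac12|w-x|^2+\alpha\Phi(w,z):w\in\Omega\},\qquad P(v)=P(v,v).$$

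The solutions of (1.1) are the fixed points of $P(v)$, but the iteration $v^{k+1}=P(v^k)$ can diverge. Antipin's remedy is feedback: the second argument is moved away from the first, as in the process

$$\bar u^k=P(v^k,v^k),\qquad v^{k+1}=P(v^k,\bar u^k).\tag{1.4}$$

This changes the iteration, but it also uses more information, since $P(x,z)$ is evaluated off the diagonal. We ask whether that information is needed. *Can a fixed point of $P(v)$ be calculated from values of $P(v)$ alone, if they may be processed in any way?*

The answer depends on $a=\alpha L$, and the critical value is exactly 1.

- If $a\le1$, a number of values independent of $n$ is sufficient, even for a degenerate equilibrium (Theorem 1). Our bound on this number is doubly exponential in a power of the inverse accuracy.
- For each $a>1$ there is a positive value of $\alpha\gamma$ for which every method, deterministic or randomized, needs exponentially many values in $n$ to reduce the initial error by a tenth (Theorem 2).
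- With feedback, and with the same $\alpha$, the problems of Theorem 2 are solved at a geometric rate independent of $n$ (Theorem 3).
- If $a\le1/16$, a simple averaged process without feedback has polynomial estimates, and converges to equilibria of the three types studied in [1] (Theorem 4).

As far as we know, neither this threshold nor an exponential advantage of feedback has been established before.

## 2. EXAMPLES OF PROXIMAL MAPPINGS

1. *Variational inequalities*

Let $\Phi(w,v)=g(w)+\langle F(v),w\rangle$, where $g$ is convex and $F$ has Lipschitz constant $L$. Then (1.2) holds, and (1.3) with $\gamma=0$ is Minty's condition. Here

$$P(v)=\operatorname{prox}_{\alpha g}(v-\alpha F(v))$$

is the forward–backward mapping (the proximal step being taken over $\Omega$). A method without feedback sees this composition, but not its two factors. If $\Omega=\mathbb R^2$, $g=0$ and $F$ is rotation through a right angle, then $|P(v)|^2=(1+\alpha^2)|v|^2$, so simple iteration diverges for every $\alpha$.

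2. *Games*

For a game with losses $f_i$, take $\Phi(w,v)=\sum_i f_i(w_i,v_{-i})$. Then $P(v)$ consists of the players' regularized replies to the current situation $v$. Feedback makes them reply to a forecast $z$, while they are still penalized for leaving $x$. Our question is whether observing ordinary replies is enough to locate an equilibrium.

## 3. METHODS WITH AND WITHOUT FEEDBACK

A method is given $\Omega$, $\alpha$, $L$, $\gamma$, a point $v^0\in\Omega$ and a number $R\ge|v^0-v^*|$. It chooses each query, and finally its output, as a measurable function of the earlier answers and possibly of a random seed. A method *without feedback* receives $P(v)$ for a query $v\in\Omega$. A method *with feedback* receives $P(x,z)$ for a query $(x,z)\in\mathbb R^n\times\Omega$. Only evaluations are counted.

The standard methods use more than $P(v)$. This applies to the extragradient method [2], its versions for equilibrium problems [1, 3], Tseng's method [4] and the corrected best responses of [5]. The polynomial algorithm of [6] under Minty's condition evaluates $F$ itself. The descent methods of [7, 8] move along $P(v)-v$, but use values of a gap function and stronger monotonicity assumptions. The closest positive result that we know is in [9], where averaging of two gradient steps is proved to converge for problems without constraints; with constraints, the inner steps are replaced there by corrected ones.

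Exponential lower bounds are known for approximate fixed points of general Lipschitz mappings [10], and for constant accuracy in the Euclidean norm [11]. They do not impose (1.3), which makes the problem easy when feedback is allowed.

In all the proofs we replace $\Phi$ by $\alpha\Phi$. Thus $\alpha=1$, the constant in (1.2) is $a$, and the constant in (1.3) is $\mu=\alpha\gamma$.

The optimality condition for $p=P(x,z)$ is

$$\Phi(p,z)-\Phi(w,z)\le\langle p-x,w-p\rangle\qquad\forall w\in\Omega.\tag{3.1}$$

For $p=P(v)$, changing the second argument by means of (1.2) gives

$$\Phi(p,z)-\Phi(w,z)\le\langle p-v,w-p\rangle+a|z-v|\,|w-p|\qquad\forall w,z\in\Omega.\tag{3.2}$$

Adding the inequalities (3.1) for $p=P(x,z)$ and $p'=P(x',z')$, we find

$$|p-p'|^2\le\langle p-p',x-x'\rangle+a|z-z'|\,|p-p'|.\tag{3.3}$$

In particular, $P(v)$ has Lipschitz constant $1+a$, and $x\mapsto x-P(x,z)$ is non-expansive. Finally, (1.3) and (3.2) with $z=p$, $w=v^*$ give

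$$\mu|P(v)-v^*|\le(1+a)|P(v)-v|.\tag{3.4}$$

## 4. THE CASE $\alpha L\le1$: A BOUND INDEPENDENT OF THE DIMENSION

The idea is to regularize the problem about the unknown point $v^*$. The regularized extremal mapping is a contraction on every convex closed subset of $\Omega$. A method cannot evaluate this contraction, but it can search a polytope of small dimension for its fixed point.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are a number $N(\varepsilon)$, with $\ln\ln N(\varepsilon)=O(\varepsilon^{-2}\ln^2(2/\varepsilon))$, and a deterministic method without feedback which have the following property. If (1.2) and (1.3) hold with $\alpha L\le1$ and $\gamma\ge0$, then in any dimension the method finds a point $v$ with $|v-P(v)|\le\varepsilon R$ in at most $N(\varepsilon)$ evaluations. If $\gamma>0$, a point within $2^{-k}R$ of $v^*$ is found in $kN(\min\{\alpha\gamma,1\}/4)$ evaluations.*

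**Proof.** Put

$$\delta=(\varepsilon/28)^2,\qquad Q=\lceil 17^2\delta^{-4}\rceil,\qquad J=\left\lceil\frac{\ln(10/\delta)}{\ln(1+\delta)}\right\rceil,\qquad H=Q^J,$$

and let $Z=\{v\in\Omega:|v-v^0|\le10R\}$.

The method builds a tree of polytopes of depth $H$. The root is $\{p^0\}$, where $p^0=P(v^0)$. A polytope $K$ at depth $k<H$ has dimension at most $k$, so $K\cap Z$ contains a $\delta R$-net of at most $(21/\delta)^k$ points. For each point $v$ of the net, the method evaluates $P(v)$ and forms the child $\operatorname{conv}(K\cup\{P(v)\})$. It outputs the query with the least value of $|v-P(v)|$. The number of evaluations is at most $N(\varepsilon)=(H+1)(21/\delta)^{H^2}$.

For the analysis, define

$$\Psi(w,z)=\Phi(w,z)+\tfrac{1+\delta}2|w-v^*|^2,\qquad S_K(z)=\operatorname{argmin}\{\Psi(w,z):w\in K\}.$$

As in (3.3), $S_K$ has Lipschitz constant $a/(1+\delta)\le1/(1+\delta)$. Its fixed point $u=u_K$ satisfies

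$$\Phi(w,u)-\Phi(u,u)+(1+\delta)\langle u-v^*,w-u\rangle\ge0\qquad\forall w\in K.\tag{4.1}$$

Suppose that $p=P(v)\in K$. By (1.3) and (3.2),

$$\Phi(p,u)-\Phi(u,u)\le\Phi(p,u)-\Phi(v^*,u)\le\langle p-u,v^*-p\rangle+2|u-v|\,|p-v^*|.$$

Substitute this into (4.1) with $w=p$, and use $4\langle u-v^*,p-u\rangle\le|p-v^*|^2$. The result is

$$|p-u_K|^2\le2|u_K-v|\,|p-v^*|+\tfrac\delta4|p-v^*|^2.\tag{4.2}$$

We first apply (4.2) to $v=v^0$, for which $|p^0-v^*|\le2R$ and $|p^0-v^0|\le3R$. If $s=|u_K-v^0|/R\ge3$, then $(s-3)^2\le4s+1$, so $s<10$. Hence $u_K\in Z$ for every $K$ in the tree.

Consequently the tree has a branch $K_0\subseteq\dots\subseteq K_H$ in which $K_{k+1}$ is obtained from a net point $v_k$ within $\delta R$ of $u_k=u_{K_k}$. We will show that two consecutive points $u_k$ are close.

Fix $z\in Z$, and write $S_k=S_{K_k}$ and $m_k=\Psi(S_k(z),z)$. Strong convexity gives

$$\tfrac12|S_j(z)-S_k(z)|^2\le m_j-m_k\qquad(j\le k).$$

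By (3.2), for every $w\in\Omega$,

$$\Psi(p^0,z)-\Psi(w,z)\le(3R+10R+4R)|w-p^0|-\tfrac12|w-p^0|^2\le\tfrac12(17R)^2.$$

Thus $m_0-m_H\le\frac12(17R)^2$. If an interval of indices is divided into $Q$ intervals of equal length, then on one of them the points $S_k(z)$ are within $17R/\sqrt Q\le\delta^2R$ of each other.

Start with the interval $I_0=[0,H]$, the point $z_0=v^0$ and $r_0=10R$. Suppose that $I_i$ has length $Q^{J-i}$ with $i<J$, that $z_i\in Z$, and that $|u_k-z_i|\le r_i$ for $k\in I_i$. Choose $I_{i+1}\subset I_i$ as above for $z=z_i$. Let $z_{i+1}$ be the projection of $S_j(z_i)$ on to $Z$, for any $j\in I_{i+1}$. Since $u_k=S_k(u_k)\in Z$,

$$|u_k-z_{i+1}|\le r_{i+1}:=\frac{r_i}{1+\delta}+\delta^2R\qquad(k\in I_{i+1}).$$

After $J$ steps we have $I_J=[k,k+1]$ and $r_J\le10R(1+\delta)^{-J}+2\delta R\le3\delta R$. It follows that $|v_k-u_{k+1}|\le7\delta R$.

Now $P(v_k)\in K_{k+1}$ and $|P(v_k)-v^*|\le22R$, so (4.2) gives $|P(v_k)-u_{k+1}|^2\le429\delta R^2$. Therefore

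$$|P(v_k)-v_k|\le28\sqrt\delta R=\varepsilon R.$$

If $\mu>0$, take $\varepsilon=\min\{\mu,1\}/4$. By (3.4) the output $v$ satisfies $|P(v)-v^*|\le R/2$, and the method can be restarted from $P(v)$. □

## 5. THE CASE $\alpha L>1$: AN EXPONENTIAL LOWER BOUND

We first need a Lipschitz mapping whose approximate fixed points lie at the end of a long hidden chain. This idea comes from [10, 11]. We give a short construction with the properties that we require.

Let $e_1,\dots,e_N$ be unit vectors in $\mathbb R^m$, and put $e_0=e_{-1}=0$. Write $[r]_0^M=\min\{M,\max\{0,r\}\}$. For $|s|\le27$ define

$$\psi_0=1,\qquad \psi_i=[4\langle s,e_i\rangle-1]_0^1\quad(1\le i<N),$$

$$\sigma_i=\min\Big\{3,\sum_{i\le l<N}\psi_l\Big\},\qquad\lambda_i=\sigma_i-\sigma_{i+1},\qquad B(s)=\sum_{i=0}^{N-1}\lambda_i(e_{i+1}+8e_{i-1}).\tag{5.1}$$

The $\lambda_i$ are non-negative and their sum is at most 3, so $|B(s)|\le27$.

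**Lemma.** *If $|\langle e_i,e_j\rangle|\le10^{-5}$ for $i\ne j$, then $B(s)-s$ has Lipschitz constant at most $\Lambda=3\cdot10^6$, and $|B(s)-s|>1/16$ whenever $\langle s,e_N\rangle\le1/4$.*

**Proof.** Put $\xi_i=\langle s,e_i\rangle$. If $k$ of these numbers exceed $1/4$, then $k/4\le27(k+10^{-5}k^2)^{1/2}$, whence $k\le14000$.

Increasing one $\psi_l$ by $h$ increases $\sigma_0,\dots,\sigma_l$ by amounts that form a non-decreasing sequence in $[0,h]$, and leaves the other $\sigma_i$ unchanged. So $\lambda$ changes by at most $2h$ in the $\ell_1$ norm. The Lipschitz constant of $B$ is therefore at most $9\cdot2\cdot4\cdot28000<\Lambda-1$.

Now suppose that $|B(s)-s|\le1/16$ and $\xi_N\le1/4$. For $1\le i\le N$, the coefficient of $e_i$ in $B(s)$ is $\beta_i=\lambda_{i-1}+8\lambda_{i+1}$, and $|\xi_i-\beta_i|\le1/16+27\cdot10^{-5}<1/8$.

Let $j$ be the largest index with $\psi_j>0$. Then $\xi_{j+1}\le1/4$ and $\lambda_i=0$ for $i>j$. Also, $\lambda_i=\psi_i$ for $\max\{0,j-2\}\le i\le j$. We deduce in turn:

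- $\psi_j=\beta_{j+1}<3/8$, so $j\ge1$ and $1/4<\xi_j<1/2$;
- $\psi_{j-1}=\beta_j\in(1/8,5/8)$, so $j\ge2$ and $\xi_{j-1}<1/2$;
- $\psi_{j-2}\le\beta_{j-1}<5/8$, so $j\ge3$ and $\xi_{j-2}<1/2$.

Hence $\beta_{j-2}<5/8$. This contradicts $\beta_{j-2}\ge8\psi_{j-1}>1$. □

To obtain a problem which satisfies (1.3), we place a slowed-down copy of $B$ on a cross-section of a circular cone. The equilibrium is the vertex of the cone. The proximal mapping reveals the direction of the vertex only when the end of the chain has been reached or that direction has already been guessed.

**Theorem 2.** *For each $a>1$ there are positive numbers $\mu$, $c$ and $n_0$ with the following property. Let $\alpha>0$, $n\ge n_0$, $\Omega=\mathbb R^n$ and $v^0=0$. For any randomized method without feedback that makes at most $e^{cn}$ evaluations, there is a function $\Phi(w,v)=g(w)+\langle F(v),w\rangle$, with $g$ finite and convex, which satisfies (1.2) and (1.3) with $\alpha L=a$, $\alpha\gamma=\mu$ and $|v^*|=R=1$, and for which the output $v$ satisfies*

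$$|v-v^*|\ge0.9$$

*with probability at least $1-e^{-cn}$.*

**Proof.** Put

$$\theta=\min\Big\{\frac{a-1}{14},\frac1{10}\Big\},\quad M=\frac1\theta,\quad\varepsilon_0=\frac{\theta^2}{432\Lambda},\quad\nu=\frac{\theta\varepsilon_0}8,\quad\eta=\frac{(\theta\nu)^2}8,\quad\mu=\frac{(\theta\nu)^2}{18}.$$

We construct a problem with $|v^*|=M$. Passing to $M^{-2}\Phi(Mw,Mv)$ then gives $|v^*|=1$ without changing the constants.

Let $m=\lfloor(n-1)/2\rfloor$. Write $v=(x,z)$, where $x=(x_0,\hat x)\in\mathbb R\times\mathbb R^m$ and $z\in\mathbb R^{n-m-1}$. In steps 1–4 the vectors $e_i$ satisfy the hypothesis of the lemma.

1. *A mapping into the unit sphere.* Let $\pi$ be the projection on to the ball of radius $\theta$ about the origin of $\mathbb R^m$. Define

$$s(x)=\frac{27}\theta\pi(\hat x),\qquad u(x)=\pi(\hat x)+\frac{\theta^2}{27\Lambda}\big(B(s(x))-s(x)\big),\qquad b(x)=\Big(\sqrt{1-|u(x)|^2},\,u(x)\Big).$$

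The vector $u$ is a convex combination of $\theta s/27$ and $\theta B(s)/27$, so $|u|\le\theta$. The mapping $u-\pi(\hat x)$ has Lipschitz constant at most $\theta$, and the first coordinate of $b$ has Lipschitz constant at most $2\theta$. The mapping $x\mapsto x-2\rho(0,\pi(\hat x))$ is non-expansive for $0\le\rho\le1$. Hence

$$x\mapsto x-2\rho b(x)\ \text{ has Lipschitz constant at most }1+6\theta\qquad(0\le\rho\le1).\tag{5.2}$$

Also, $|x-b(x)|\ge|\hat x-u|\ge|\pi(\hat x)-u|$. The lemma therefore gives

$$|x-b(x)|\ge\varepsilon_0\quad\text{if}\quad\langle s(x),e_N\rangle\le1/4.\tag{5.3}$$

2. *The problem.* Take a unit vector $e\in\mathbb R^{n-m-1}$. Put $y=\langle z,e\rangle$, $v^*=(0,Me)$ and

$$\omega=\eta(1+|z|),\qquad h=\theta\big(\varepsilon_0-|x-b(x)|\big)_+-2\omega,\qquad t=[2y+h]_0^M,\qquad\rho=1-\theta t.$$

Define

$$p(v)=(\rho b(x),te),\qquad\zeta(v)=\rho\,(b(x),\theta e),\qquad F(v)=v-p(v)-\zeta(v),$$

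$$g(v)=(|x|+\theta y-1)_++(|v|-M)_+^2.$$

The last term of $g$ only serves to make the extremal mapping non-empty at every point.

The point $p=p(v)$ lies on the segment from $(b(x),0)$ to $v^*$, and $g(p)=0$. For any $w=(x',z')$,

$$\langle\zeta(v),w-p\rangle=\rho\big(\langle b(x),x'\rangle+\theta\langle z',e\rangle-1\big)\le g(w).$$

Thus $\zeta(v)\in\partial g(p)$, and so

$$P(v)=\operatorname{prox}_g\big(p(v)+\zeta(v)\big)=p(v).\tag{5.4}$$

At $v^*$ we have $t=M$ and $F(v^*)=0$. Since $g\ge0=g(v^*)$, the point $v^*$ solves (1.1).

3. *The Lipschitz constant.* We have

$$F(v)=\big(x-2\rho b(x),\ z-((1-\theta^2)t+\theta)e\big).$$

By (5.2) with $\rho=1/2$, the function $h$ has Lipschitz constant at most $2\theta$. So the constants of $t$ and $\rho$ are at most $3$ and $3\theta$.

Between points $v$ and $v'$, the first component of $F$ therefore changes by at most $|x-x'|+12\theta|v-v'|$. For a fixed value of $h$, the function $y-(1-\theta^2)t$ has slopes in $[-1,1]$. So the second component changes by at most $|z-z'|+2\theta|v-v'|$. Hence $F$ has Lipschitz constant at most $1+14\theta\le a$, which gives (1.2).

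4. *The growth inequality.* Put $r=|v-p(v)|$. Since $\langle\zeta,p-v^*\rangle=0$ and $p-v^*-\zeta=(0,-(M+\theta)\rho e)$, we have

$$\langle F(v),v-v^*\rangle=r^2+(M+\theta)\rho\,(t-y).\tag{5.5}$$

If $t=M$, then $\rho=0$, $p=v^*$, and the right-hand side equals $|v-v^*|^2$.

Let $t<M$. Then $t\ge\max\{0,2y+h\}$. Together with $|t-y|\le r$ and $|z|\le M+r$, this gives

$$-\omega\le h/2\le t-y\le r,\qquad t\le2r+2\omega,\qquad\omega\le2M\eta\max\{1,r/\nu\}.\tag{5.6}$$

We claim that $r\ge\nu$. Otherwise (5.6) gives $\omega\le\nu$, $t<4\nu$ and $h+2\omega<4\nu=\theta\varepsilon_0/2$. The last inequality means that $|x-b(x)|>\varepsilon_0/2$. But $|x-b(x)|\le r+\theta t<2\nu<\varepsilon_0/2$, which is a contradiction.

By (5.6), the last term of (5.5) is now at least $-2M\omega\ge-\nu r/2\ge-r^2/2$. Moreover, $|v-v^*|\le r+2M\le3Mr/\nu$. In both cases, therefore,

$$\langle F(v),v-v^*\rangle\ge\mu|v-v^*|^2.\tag{5.7}$$

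Since $g(v)\ge g(v^*)$, inequality (1.3) follows.

5. *The information available to the method.* We use the standard argument with random hidden directions (see, for example, [12]). Put $c=\eta^2/20$ and $N=\lfloor e^{cn}\rfloor+1$. We may assume that the method makes $N-1$ queries, and regard its output as query number $N$. Choose $e,e_1,\dots,e_N$ independently and uniformly on their unit spheres.

Consider an auxiliary run in which query number $k$, denoted by $(x^k,z^k)$, is answered by $(b_k(x^k),0)$. Here $b_k$ is calculated like $b$, but with $\psi_i=0$ for $i\ge k$, so it involves only $e_1,\dots,e_k$. In this run query number $k$ is independent of $e,e_k,\dots,e_N$.

For a fixed vector $q$ and a uniform unit vector $e'$ in dimension at least $m$, the probability that $\langle q,e'\rangle>\eta|q|$ is at most $\exp(-m\eta^2/2)$. Since $\eta<10^{-5}$ and $|s|\le27$, the inequalities

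$$|\langle e_i,e_j\rangle|\le10^{-5}\ \ (i\ne j),\qquad\langle s(x^k),e_i\rangle\le\tfrac14\ \ (i\ge k),\qquad\langle z^k,e\rangle\le\eta|z^k|$$

all hold, except with probability at most $3N^2\exp(-m\eta^2/2)$. For large $n$ this is at most $e^{-cn}$.

When these inequalities hold, (5.3) gives $t=0$ at every query, and $b(x^k)=b_k(x^k)$. By (5.4) and induction, the true run coincides with the auxiliary one. Its output satisfies

$$|v-v^*|^2\ge|z^N|^2-2M\eta|z^N|+M^2\ge(1-\eta^2)M^2\ge(0.9M)^2.$$

By averaging, there is a fixed choice of the vectors, satisfying the hypothesis of the lemma, for which this happens with probability at least $1-e^{-cn}$. □

Since $F(v^*)=0$, inequality (5.7) is exactly the symmetric condition (5.1) of [1]. These problems thus have a strongly convex equilibrium in both of the senses used there. By (3.4), the lower bound also applies to finding a point with a sufficiently small constant residual $|v-P(v)|$. So Theorem 1 cannot be extended to any $a>1$.

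## 6. CONVERGENCE WITH FEEDBACK WHEN $\alpha L\ge1$

Process (1.4) needs a small parameter. With feedback, however, a short proximal step can be calculated from long ones by the classical resolvent identity.

**Theorem 3.** *Let (1.2) and (1.3) hold with $\gamma>0$ and $a=\alpha L\ge1$, and put $\kappa=\max\{2,L/\gamma\}$. For $0<\varepsilon\le1/2$, a deterministic method with feedback finds a point within $\varepsilon R$ of $v^*$ in $O(a\kappa\ln(a\kappa)\ln(1/\varepsilon))$ evaluations, where the implied constant is absolute.*

**Proof.** Put $\beta=1/(2a)$, and let $P_\beta(x,z)$ be the proximal mapping of $\beta\Phi$. By (3.3), the mapping

$$y\mapsto x+(1-\beta)(y-P(y,z))$$

is a contraction with factor $1-\beta$. At its fixed point $y$, the point $p=P(y,z)$ satisfies $x-p=\beta(y-p)$. Hence $p=P_\beta(x,z)$ and $|y-x|\le|x-p|/\beta$. Iterating from $y=x$, we obtain in $O(a\ln(2a/\delta))$ evaluations a point of $\Omega$ within $\delta|x-p|$ of $p$. We take $\delta=1/(32\kappa)$.

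Let $\bar u=P_\beta(v,v)$, $v_+=P_\beta(v,\bar u)$ and $r=|v-v^*|$. Inequality (4.2) of [1], which needs only convexity and (1.2), gives for $\beta a=1/2$

$$|v_+-v^*|^2+\tfrac12|\bar u-v|^2+2\beta[\Phi(\bar u,\bar u)-\Phi(v^*,\bar u)]\le r^2.$$

By (1.3), the last two terms on the left add up to at least $r^2/(2\kappa)$. Thus $|v_+-v^*|\le(1-1/(4\kappa))r$ and $|\bar u-v|\le2r$.

Now calculate both steps approximately. The first gives $\tilde u$ with $|\tilde u-\bar u|\le2\delta r$. By (3.3), $P_\beta(v,\tilde u)$ is within $\delta r$ of $v_+$, and hence within $3r$ of $v$. The second step therefore gives a point within $4\delta r$ of $v_+$. Each such pair of steps multiplies the distance to $v^*$ by at most $1-1/(8\kappa)$. □

## 7. AN EXPLICIT PROCESS WITHOUT FEEDBACK WHEN $\alpha L\le1/16$

For a small parameter the search of Section 4 can be replaced by averaging:

$$v^1=P(v^0),\qquad v^{k+1}=(1-\tau)v^k+\tau P(P(v^k))\quad(k\ge1),\qquad\tau=1/16.\tag{7.1}$$

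This is the Lookahead scheme [13] with two inner steps, analysed for unconstrained gradient steps in [9]. To handle constraints and general $\Phi$, we add to the squared distance a variant of the gap functions of [7, 8].

**Theorem 4.** *If (1.2) and (1.3) hold with $\alpha L\le1/16$ and $\gamma\ge0$, then process (7.1) satisfies*

$$\sum_{k\ge1}|v^k-P(v^k)|^2\le10^3R^2,\qquad|v^{k+1}-v^*|^2\le12R^2\big(1-\min\{\alpha\gamma/8,\,1/500\}\big)^k.$$

*If (1.3) with $\gamma=0$ holds at every point of the solution set $\Omega^*$, then $v^k$ converges to a solution. Suppose in addition that the equilibria are sharp: for some $\gamma_1>0$ and all $w\in\Omega$ within distance 1 of $\Omega^*$, we have $\Phi(w,w)-\Phi(\bar w,w)\ge\gamma_1|w-\bar w|$, where $\bar w$ is a nearest solution. Then $P(v^k)\in\Omega^*$ for all large $k$.*

**Proof.** For $v=v^k$ put

$$p=P(v),\quad q=P(p),\quad d=p-v,\quad f=q-p,\quad s=d+f,$$

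$$G=\Phi(v,p)-\Phi(q,p),\qquad U=G-\tfrac12|f|^2.$$

A subscript $+$ denotes the same quantities for $v^{k+1}=v+\tau s$. By (3.3), $|f|\le\frac{17}{16}|d|$ and $|s|\le\frac{33}{16}|d|$. The definition of $q$ and (3.2) give

$$U\ge\Phi(v,p)-\Phi(p,p)\ge(1-a)|d|^2\ge0.$$

From (3.1) with $w=v^*$ and (1.3) we obtain

$$\langle d,p-v^*\rangle\le\Phi(v,v)-\Phi(p,v)-\mu|v-v^*|^2,\qquad\langle f,q-v^*\rangle\le\Phi(p,p)-\Phi(q,p).$$

Adding these and using (1.2), we find

$$\langle s,v-v^*\rangle\le G-\langle f,s\rangle-(1-a)|d|^2-\mu|v-v^*|^2.\tag{7.2}$$

Next we estimate $U_+$. Put $\Delta=p_+-p$. In $G_+$ replace the second argument $p_+$ by $p$, using (1.2). Then apply convexity to $\Phi(v_+,p)$, and (3.1) to $\Phi(q,p)-\Phi(q_+,p)$. Since $q_+-q=\Delta+f_+-f$, this gives

$$U_+\le U-\tau G+\langle f,\Delta\rangle+a|\Delta|\,|s_+|-\tfrac12|f_+-f|^2.\tag{7.3}$$

Here $|\Delta|\le(1+a)\tau|s|$ and $s_+=(1-\tau)s+\Delta+f_+-f$. Completing the square in $|f_+-f|$ bounds the last two terms of (7.3) by

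$$a(1+a\tau)|\Delta|\,|s|+\tfrac12a^2|\Delta|^2\le0.07\tau|s|^2.$$

By (3.3), $|\Delta|^2\le\langle\Delta,\tau s+h\rangle$ for some vector $h$ with $|h|\le a\tau|s|$. It follows that $|\Delta-\tau s/2|\le(\frac12+a)\tau|s|$. Since $|f||s|\le\langle f,s\rangle+\frac12|d|^2$, we get

$$\langle f,\Delta\rangle\le\tau\big(\langle f,s\rangle+\tfrac14|d|^2+a|f||s|\big).$$

Thus (7.3) becomes

$$U_+\le U-\tau G+\tau\langle f,s\rangle+0.7\tau|d|^2\le(1-\tau)U+3\tau|d|^2.\tag{7.4}$$

Put $V=\frac12|v-v^*|^2+U$. Combining (7.2), the first inequality of (7.4) and $\frac\tau2|s|^2\le0.133|d|^2$, we have

$$V_+\le V-0.1\tau|d|^2-\tau\mu|v-v^*|^2.\tag{7.5}$$

For $W=V+U/30$, inequalities (7.4) and (7.5) give

$$W_+\le\big(1-\tau\min\{2\mu,1/31\}\big)W.$$

At $k=1$, inequality (3.2) for $v^1=P(v^0)$ yields $U\le(|v^1-v^0|+a|p-v^0|)|q-v^1|\le5R^2$. So $V\le W\le6R^2$ at that step, and both estimates of the theorem follow.

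In particular $d\to0$, the sequence $v^k$ is bounded, and its limit points are fixed points of $P$. By (7.4), $U\to0$. If (1.3) holds at every solution, then (7.5) shows that the distance from $v^k$ to any one of its limit points converges. Hence $v^k$ converges.

In the sharp case, (3.2) with $z=p$ and $w=\bar p$ gives $\alpha\gamma_1|p-\bar p|\le(1+a)|d|\,|p-\bar p|$ for large $k$. Since $d\to0$, eventually $p=\bar p$. □

Two questions remain open. We do not know whether the bound of Theorem 1 can be made polynomial in $1/\varepsilon$ throughout $1/16<\alpha L\le1$. Also, Theorem 2 uses the fact that (1.3) is imposed only at the solution, and it makes no claim about the smaller class of monotone problems.
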